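# Linear chain conditional random fields are hidden Markov posteriors: a one-pass proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Azeraf, Monfrini and Pieczynski showed that every basic linear-chain conditional random field (LC-CRF) is the posterior distribution of an explicit hidden Markov model (HMM). Their two proofs rest on a lemma characterizing Markov chains by factorization. We obtain the same HMM without any lemma. A single factor is carried through the LC-CRF from right to left, and each weight it passes becomes a probability. The argument also covers null weights and, after a rescaling, continuous observations. For completeness, we derive the discriminative forms of the two usual HMM classifiers as well.

## 1. Introduction

Consider a hidden sequence $X_{1:N}=(X_1,\ldots,X_N)$ with values in a finite set $\Lambda$, and an observed sequence $Y_{1:N}=(Y_1,\ldots,Y_N)$ with values in a set $\Omega$, which is finite except in Remark 3. To treat the first site like the others, we add a fixed dummy symbol $x_0$. An HMM is then a distribution

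$$q(x_{1:N},y_{1:N})=\prod_{n=1}^{N}q(x_n|x_{n-1})\,q(y_n|x_n),\tag{1.1}$$

where $q(x_1|x_0)$ stands for $q(x_1)$. Each factor is a "kernel": it is nonnegative and sums to one over its first argument. As in [1], kernels may depend on $n$.

An LC-CRF is given by real potentials $V_1,\ldots,V_{N-1}$ and $U_1,\ldots,U_N$. With $V_0=0$, it is the conditional distribution

$$p(x_{1:N}|y_{1:N})=\frac{W(x_{1:N},y_{1:N})}{\kappa(y_{1:N})},\qquad W(x_{1:N},y_{1:N})=\prod_{n=1}^{N}e^{V_{n-1}(x_{n-1},x_n)}\,e^{U_n(x_n,y_n)},\tag{1.2}$$

where $\kappa(y_{1:N})$ is the sum of $W$ over $x_{1:N}$.

**Definition 1**

An HMM $q$ and an LC-CRF $p$ are "equivalent" if $q(x_{1:N}|y_{1:N})=p(x_{1:N}|y_{1:N})$ for all $x_{1:N}$ and $y_{1:N}$.

This note has two parts.

(a) We simplify the proof of the main theorem of Azeraf, Monfrini and Pieczynski [1, Proposition 1], which gives an explicit HMM equivalent to any LC-CRF.

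The proof in [1] starts with a lemma: a distribution proportional to a product of nearest-neighbor factors is Markov, and a backward recursion gives its transitions. The lemma is proved by writing conditional probabilities as ratios of sums over paths, simplifying the ratios, and identifying the sums with the recursion. It is then applied to a chain on $\Lambda\times\Omega$, whose transitions must finally be split in two. The shortest earlier proof we know, by the same authors [2], normalizes the emissions first and works on $\Lambda$, but it quotes the same lemma. Our proof uses only the fact that a positive function divided by its sum is a distribution. The Markov property never has to be checked, and the lemma comes out as a special case.

The operation we use, normalizing one factor and passing its sum to a neighbor, is classical. It appears in the local computations of Lauritzen and Spiegelhalter [3], in the renormalization of weighted grammars [4, 5], and as "weight pushing" for automata [6]; see [7, 8] for recent accounts. Related equivalences between globally normalized chains and HMMs are due to MacKay [9], Smith and Johnson [10], and Heigold et al. [11]. We claim neither the operation nor the equivalence. Our contribution is to notice that this operation, applied alternately to $e^{U_n}$ and $e^{V_{n-1}}$, is by itself a complete proof of the theorem of [1], formulas included.

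(b) We derive the other result of [1], the discriminative computation of two classifiers. The maximum posterior mode (MPM) maximizes each $q(x_n|y_{1:N})$, and the maximum a posteriori (MAP) maximizes $q(x_{1:N}|y_{1:N})$. This part follows [1, 12] and is independent of (a).

## 2. Equivalence between LC-CRFs and HMMs in one pass

**Proposition 1.** *Let $p$ be the LC-CRF (1.2). Starting from $b_N=1$, set, for $n=N,\ldots,1$,*

$$\psi_n(x_n)=\sum_{y_n}e^{U_n(x_n,y_n)}\,b_n(x_n),\qquad q(y_n|x_n)=\frac{e^{U_n(x_n,y_n)}\,b_n(x_n)}{\psi_n(x_n)},\tag{2.1}$$

$$b_{n-1}(x_{n-1})=\sum_{x_n}e^{V_{n-1}(x_{n-1},x_n)}\,\psi_n(x_n),\qquad q(x_n|x_{n-1})=\frac{e^{V_{n-1}(x_{n-1},x_n)}\,\psi_n(x_n)}{b_{n-1}(x_{n-1})}.\tag{2.2}$$

*With these factors, (1.1) is an HMM equivalent to $p$.*

**Proof of Proposition 1.** Each factor is a positive function divided by its sum, so $q$ is an HMM. Omitting the arguments of the potentials, of $b_n$ and of $\psi_n$, the definitions read

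$$e^{U_n}\,b_n=\psi_n\,q(y_n|x_n),\qquad e^{V_{n-1}}\,\psi_n=b_{n-1}\,q(x_n|x_{n-1}).\tag{2.3}$$

Each rule moves the auxiliary factor one place to the left and turns the exponential it passes into a kernel. Append $b_N=1$ to $W$, and apply the two rules for $n=N,\ldots,1$:

$$\begin{aligned}
W&=e^{V_0}e^{U_1}\cdots e^{V_{N-1}}e^{U_N}\,b_N\\
&=e^{V_0}e^{U_1}\cdots e^{V_{N-2}}e^{U_{N-1}}\,b_{N-1}\;q(x_N|x_{N-1})\,q(y_N|x_N)\\
&=\cdots=b_0\;q(x_{1:N},y_{1:N}).
\end{aligned}\tag{2.4}$$

As $b_0$ is a constant, summing over $x_{1:N}$ gives $\kappa(y_{1:N})=b_0\,q(y_{1:N})$. Hence $W/\kappa=q(x_{1:N}|y_{1:N})$. □

**Remark 1**

This is exactly the HMM specified in [1, (2.7)–(2.11)]. There $N\ge2$, and one sets $\gamma_N=1$,

$$\gamma_n=\sum_{x_{n+1},y_{n+1}}e^{V_n+U_{n+1}}\gamma_{n+1}\quad(2\le n<N),\qquad \gamma_1=e^{U_1}\sum_{x_2,y_2}e^{V_1+U_2}\gamma_2,$$

and $\psi(x_{n+1})=\sum_{y_{n+1}}e^{U_{n+1}}\gamma_{n+1}$. Inserting (2.1) into (2.2) gives $b_n=\sum_{x_{n+1},y_{n+1}}e^{V_n+U_{n+1}}b_{n+1}$. Thus $\gamma_n=b_n$ for $n\ge2$, $\gamma_1=e^{U_1}b_1$, and $\psi(x_{n+1})=\psi_{n+1}$. The four kernels of [1] are therefore

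$$\frac{\sum_{y_1}\gamma_1}{\sum_{x_1,y_1}\gamma_1}=\frac{\psi_1}{b_0},\qquad \frac{\gamma_1}{\sum_{y_1}\gamma_1}=\frac{e^{U_1}b_1}{\psi_1},$$

$$\frac{e^{V_n}\psi(x_{n+1})}{\sum_{x_{n+1}}e^{V_n}\psi(x_{n+1})}=\frac{e^{V_n}\psi_{n+1}}{b_n},\qquad \frac{e^{U_{n+1}}\gamma_{n+1}}{\psi(x_{n+1})}=\frac{e^{U_{n+1}}b_{n+1}}{\psi_{n+1}}.$$

These are our $q(x_1)$, $q(y_1|x_1)$, $q(x_{n+1}|x_n)$ and $q(y_{n+1}|x_{n+1})$.

**Remark 2**

The rules (2.3) contain no division, so the potentials may be allowed the value $-\infty$. If a sum in (2.1) or (2.2) vanishes at some state, all its terms vanish, and (2.3) holds whichever distribution we take for the kernel at that state. Then (2.4) is unchanged, and the conclusion holds wherever (1.2) is defined, that is, wherever $\kappa(y_{1:N})>0$. Taking for $\Omega$ a single point and $U_n=0$ gives the lemma recalled in the Introduction.

Conversely, the posterior of any HMM has the form (1.2). Take $U_1=\log[q(x_1)q(y_1|x_1)]$ and, for $n\ge2$, take $V_{n-1}=\log q(x_n|x_{n-1})$ and $U_n=\log q(y_n|x_n)$. These potentials are finite when the kernels are positive.

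**Remark 3**

The finiteness of $\Omega$, assumed in the theorems of [1, 2], can be dropped. Let $\Omega$ be countable or equal to $\mathbb R^d$, let the $U_n$ be real and measurable, and let $f$ be a strictly positive probability density on $\Omega$. Replace each $e^{U_n(x,y)}$ with

$$f(y)\,\frac{e^{U_n(x,y)}}{\sum_{x'\in\Lambda}e^{U_n(x',y)}}.$$

This multiplies $W$ by a positive function of $y_{1:N}$ alone, so it leaves $p$ unchanged. (A rescaling of this kind is used for divergent grammars in [10].) The new weight is positive and at most $f(y)$, so its sum or integral over $y$ lies in $(0,1]$. The proof of Proposition 1 then applies as written, with the sum in (2.1) read as an integral when $\Omega=\mathbb R^d$.

## 3. Discriminative computing of MPM and MAP

Let $q$ be any HMM, and fix $y_{1:N}$ with $q(y_{1:N})>0$. At each time $n$, keep only the states with $q(x_n)>0$, and set

$$h_n(x_{n-1},x_n)=q(x_n|x_{n-1})\,\frac{q(x_n|y_n)}{q(x_n)}.\tag{3.1}$$

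In particular, $h_1=q(x_1|y_1)$. Formula (3.1) calls neither on $q(y_n|x_n)$ nor on the distribution of the observations.

**Proposition 2.** *Let $\alpha_1=\delta_1=h_1$ and $\beta_N=1$. For $2\le n\le N$, let*

$$\alpha_n(x_n)=\sum_{x_{n-1}}\alpha_{n-1}h_n,\qquad \delta_n(x_n)=\max_{x_{n-1}}\delta_{n-1}h_n,\qquad \beta_{n-1}(x_{n-1})=\sum_{x_n}h_n\beta_n.\tag{3.2}$$

*Then $q(x_n|y_{1:N})$ is proportional to $\alpha_n(x_n)\beta_n(x_n)$, which gives the MPM. A MAP path is obtained by maximizing $\delta_N$ and following the maximizers in (3.2) backwards.*

**Proof of Proposition 2.** By Bayes' rule, the $n$-th factor of (1.1) equals $q(y_n)h_n$. As a function of $x_{1:N}$, the posterior is thus proportional to $h_1\cdots h_N$. Multiplication by a nonnegative number distributes over sums and maxima. By induction, $\alpha_n$ and $\delta_n$ are therefore the sum and the maximum of $h_1\cdots h_n$ over $x_{1:n-1}$, and $\beta_n$ is the sum of $h_{n+1}\cdots h_N$ over $x_{n+1:N}$. Hence $\alpha_n\beta_n$ is the sum of $h_1\cdots h_N$ over all coordinates except $x_n$. Along the path found by backtracking, $h_1\cdots h_N$ equals $\max\delta_N$, which is its largest value. □

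## 4. Discussion

We proved the equivalence theorem of [1] with the same hypotheses and the same explicit HMM. The proofs in [1, 2] start from a globally normalized distribution and must show that it is Markov. We start from kernels, so the model is an HMM by definition, and only the identity (2.4) remains. This removes the factorization lemma and its sums over partial paths, as well as the chain of pairs and the splitting of its transitions used in [1].

One could also deduce Proposition 1 from the normalization theorems for grammars or automata [4–8]. That route requires encoding the LC-CRF, proving or quoting the general theorem, identifying its normalizing weights with the backward recursion, and translating the result back into an HMM. The proof above shares its cancellation with those theorems and needs none of these steps. Like [1], it concerns a fixed length $N$ and kernels depending on $n$. It does not address equivalence with a single time-homogeneous HMM for all lengths.
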